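# A SHORT PROOF OF THE RECONSTRUCTION THEOREM FOR ONCOGENETIC TREES

Claude

*Autonomous unpublished manuscript*

Oncogenetic trees describe the order in which genetic alterations accumulate in a tumor. The Reconstruction Theorem of Szabo and Boucher states that a greedy algorithm recovers a non-skewed tree from exact marginal and pairwise observation probabilities if the false positive and false negative rates satisfy $\varepsilon_+<\sqrt{p_{\min}}\,(1-\varepsilon_+-\varepsilon_-)$, where $p_{\min}$ is the probability of the rarest alteration. We give a short proof based on a single formula for the edge weights. As in the original proof, each alteration is strictly rarer than its parent, and the error model applies to every vertex, including the root. For a root recorded without error, we determine exactly when the algorithm still succeeds, and show by example that recovery can be impossible.

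Keywords: Oncogenetic tree, branching, observation error, identifiability.

## 1. INTRODUCTION

Fearon and Vogelstein (1990) described the development of colorectal cancer by a preferred sequence of genetic alterations. Desper *et al.* (1999) replaced the sequence by a rooted tree. They showed that, in the absence of errors, a non-skewed tree can be recovered as a maximum weight branching, with weights depending only on marginal and pairwise probabilities.

Szabo and Boucher (2002) added false positive and false negative observations to this model. Their Reconstruction Theorem says that a greedy algorithm using the same weights finds the tree if the error rates obey an explicit bound. Olde Loohuis *et al.* (2014) gave the same bound for a different estimator, by an argument that itself invokes this theorem. The simplest earlier proof known to us is the one in Szabo and Boucher (2008). It compares edge weights separately for ancestors and for non-ancestors. Each comparison rests on its own polynomial identity, in five and six variables respectively, which the reader must verify by expansion.

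In this paper we avoid both identities. We write the weight of an edge in terms of one fraction, for which the true parent has both the largest numerator and the smallest denominator. The only expansion needed is that of a product of two binomials. The proof, in Section 3, covers timed and untimed trees with the original bound on the error rates, and uses no outside result. Section 4 is not part of the proof; it explains why the treatment of the root matters.

## 2. DEFINITIONS AND BASIC RESULTS

### 2.1. Description of the Data

Let $M_1,\dots,M_n$ be the alterations under study, and let $M_0$ stand for the initial state. Write $X_i$ for the indicator that $M_i$ is present in a tumor, with $X_0=1$. For distinct $i,j\in\{0,\dots,n\}$ we set

- $p_i=E X_i$ and $p_{\min}=\min_i p_i$;
- $p_{ij}=E X_iX_j$;
- $p_{i\vee j}=p_i+p_j-p_{ij}$, the probability that at least one of $M_i,M_j$ is present.

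The theorem concerns exact probabilities, so sampling error plays no role below.

### 2.2. The Oncogenetic Tree Model

Let $T$ be a tree on $\{M_0,\dots,M_n\}$ with edges directed away from the root $M_0$. The following two models are due to Desper *et al.* (1999).

**Definition 1.** In an *untimed oncogenetic tree* the edges are kept independently, edge $e$ with probability $\pi(e)\in(0,1)$. An alteration is present when its whole path from the root is kept.

**Definition 2.** In a *timed oncogenetic tree* the edges have independent exponential lengths with rates $\lambda(e)\in(0,\infty)$. An observation time $t\ge0$, with $P(t>0)>0$, is drawn independently of them. An alteration is present when its distance from the root is less than $t$.

In both models an alteration is present only if its ancestors are. With positive probability all alterations are present together, so $p_{ij}>0$. Also with positive probability, a given edge is the only one to fail, so that its upper end is present and its lower end is not. Hence

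$$
p_{ij}=p_i<p_j\quad\text{whenever } M_j \text{ is a proper ancestor of } M_i. \tag{1}
$$

The proof uses nothing about the models beyond Eq. (1) and $p_{ij}>0$. The strict inequality in Eq. (1) is also assumed by Szabo and Boucher (2008, proof of Lemma 1.1). It cannot be dropped, since an edge with $\pi(e)=1$ has indistinguishable ends.

#### 2.2.1. *Error model*

In place of the $X_i$ we observe indicators $Y_0,\dots,Y_n$. Given $X=(X_0,\dots,X_n)$, they are independent: a 0 is recorded as 1 with probability $\varepsilon_+$, and a 1 is recorded as 0 with probability $\varepsilon_-$. We write $p_i^*=EY_i$ and $p_{ij}^*=EY_iY_j$.

The root is included here, so

$$
p_0^*=1-\varepsilon_-,\qquad p_{0i}^*=(1-\varepsilon_-)\,p_i^*.
$$

This is the convention under which Szabo and Boucher (2008) prove the theorem: their Lemmas 1.2 and 1.3 apply the error formulas to arbitrary ancestors, $M_0$ among them. Their description of the algorithm suggests taking $Y_0=1$ instead. Section 4 treats that reading, under which the theorem is false without a further condition.

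## 3. RECONSTRUCTION

The algorithm of Szabo and Boucher works upward from the rarest alteration.

> **Reconstruction algorithm**
>
> (i) Give the edge $\overrightarrow{M_jM_i}$ the weight
> $$w(M_j,M_i)=\log\frac{p_{ij}^*}{p_i^*\,(p_i^*+p_j^*)}.$$
>
> (ii) Process $M_1,\dots,M_n$ in order of increasing $p_i^*$. The *candidates* for $M_i$ are $M_0$ and the vertices that come after $M_i$ in this order.
>
> (iii) As the parent of $M_i$, take a candidate $M_j$ maximizing $w(M_j,M_i)$. Call the resulting branching $B$.
>
> Ties are broken arbitrarily.

**Definition 3.** An oncogenetic tree is *non-skewed* if

$$
\frac{p_{ij}}{p_i}<\frac{p_{i\vee j}}{p_k} \tag{2}
$$

whenever neither of $M_i,M_j$ is an ancestor of the other and $M_k$ is their least common ancestor.

In terms of conditional probabilities, Eq. (2) is the usual condition $p_{j|i}<p_{i\vee j|k}$. The restriction to incomparable vertices is implicit in that condition, since both sides equal 1 when $M_j$ is an ancestor of $M_i$.

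**Theorem 1 (Reconstruction Theorem; Szabo and Boucher).** *Suppose that a non-skewed oncogenetic tree $T$, timed or untimed, is observed under the error model of Section 2.2.1, with*

$$
\varepsilon_++\varepsilon_-<1\qquad\text{and}\qquad \varepsilon_+<\sqrt{p_{\min}}\,(1-\varepsilon_+-\varepsilon_-).
$$

*Then $B=T$.*

*Proof.* Put $\varepsilon=\varepsilon_+$ and $c=1-\varepsilon_+-\varepsilon_->0$. Since $E[Y_i\mid X]=\varepsilon+cX_i$, we have $p_i^*=\varepsilon+cp_i$ and, by conditional independence,

$$
p_{ij}^*=E[(\varepsilon+cX_i)(\varepsilon+cX_j)]=\varepsilon\,(p_i^*+p_j^*)+c^2p_{ij}-\varepsilon^2 .
$$

Divide by $p_i^*+p_j^*=c(p_i+p_j)+2\varepsilon$ and write $r_{ij}=(p_i+p_j)/p_{ij}$. This gives

$$
p_i^*\,e^{w(M_j,M_i)}=\varepsilon+\frac{c^2-\varepsilon^2/p_{ij}}{c\,r_{ij}+2\varepsilon/p_{ij}}. \tag{3}
$$

Fix $i\ge1$ and let $M_a$ be the parent of $M_i$ in $T$. By Eq. (1) and $c>0$, the probabilities $p^*$ decrease strictly along the edges of $T$. So $M_a$ is a candidate for $M_i$, and no descendant of $M_i$ is. Every other candidate $M_j$ satisfies

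$$
p_{ij}\le p_i=p_{ia}\qquad\text{and}\qquad r_{ij}=1+\frac{p_{i\vee j}}{p_{ij}}>1+\frac{p_a}{p_i}=r_{ia}. \tag{4}
$$

Indeed, if $M_j$ is an ancestor of $M_i$, then $p_{i\vee j}/p_{ij}=p_j/p_i>p_a/p_i$ by Eq. (1). Otherwise Eq. (2) gives $p_{i\vee j}/p_{ij}>p_k/p_i\ge p_a/p_i$, because the least common ancestor $M_k$ is $M_a$ or lies above it.

By Eq. (4), replacing $j$ by $a$ in Eq. (3) does not decrease the numerator and strictly decreases the positive denominator. The new numerator, $c^2-\varepsilon^2/p_i$, is positive by hypothesis. Hence $w(M_a,M_i)>w(M_j,M_i)$, and the algorithm gives $M_i$ its true parent. $\square$

## 4. EXAMPLE: A ROOT RECORDED WITHOUT ERROR

The root is not a measured alteration, so it is natural to record it as present in every tumor. Theorem 1 also determines what the algorithm does in that case.

**Corollary 2.** *Keep the hypotheses of Theorem 1, but run the algorithm with $Y_0=1$. Then each alteration is attached either to its true parent or to $M_0$. Moreover, $B=T$ for every way of breaking ties if and only if*

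$$
\frac{p_{ai}^*}{p_a^*+p_i^*}>\frac{p_i^*}{1+p_i^*}\quad\text{for every edge }\overrightarrow{M_aM_i}\text{ of }T\text{ with }a\ne0. \tag{5}
$$

*This condition always holds when $\varepsilon_-=0$.*

*Proof.* The processing order and the weights between alterations are unchanged. The quantity $e^{w(M_0,M_i)}$ changes from $(1-\varepsilon_-)/(1-\varepsilon_-+p_i^*)$ to $1/(1+p_i^*)$. The new value is at least as large, and is the same if $\varepsilon_-=0$. Before the change the true parent was the unique best candidate. So the children of $M_0$ keep their parent, and for any other $M_i$ the only possible rival of the parent $M_a$ is $M_0$. Equation (5) says precisely that $w(M_a,M_i)>w(M_0,M_i)$. $\square$

Condition (5) can fail, and no other algorithm can remove the difficulty in general. Consider the following two trees.

**An untimed path.** Take $M_0\to M_1\to M_2$ with edge probabilities $96/101$ and $27/32$, and let $\varepsilon_+=0$, $\varepsilon_-=7/108$. A path has no incomparable vertices, so it is non-skewed. Here $p_1=96/101$, $p_2=p_{12}=81/101$ and $c=101/108$, so

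$$
p_1^*=\frac89,\qquad p_2^*=\frac34,\qquad p_{12}^*=\frac{101}{144}. \tag{6}
$$

Condition (5) fails, because $101/236<3/7$.

**A timed star.** Take the edges $\overrightarrow{M_0M_1}$ and $\overrightarrow{M_0M_2}$ with rates 2 and 1. Let the observation time have density $te^{-t}$, and let $\varepsilon_+=\varepsilon_-=0$. Since $Ee^{-\lambda t}=(1+\lambda)^{-2}$, we get $p_1=8/9$, $p_2=3/4$ and $p_{1\vee2}=15/16$, whence $p_{12}=101/144$. Thus Eq. (6) holds again. The star is non-skewed, because

$$
\frac{p_{12}}{p_1}<\frac{p_{12}}{p_2}=\frac{101}{108}<\frac{15}{16}=\frac{p_{1\vee2}}{p_0}.
$$

Both models obey the bounds of Theorem 1, and by Eq. (6) they give the same distribution of $(Y_1,Y_2)$. No method using only that distribution can recover both trees. In Theorem 1 they are told apart by the value $p_0^*=1-\varepsilon_-$.

## 5. DISCUSSION

Two ingredients of the proof are not new. The observation that errors preserve the order of the marginal probabilities is Lemma 1.1 of Szabo and Boucher (2008). The inequality $r_{ij}>r_{ia}$ is the error-free comparison of weights, which goes back to Desper *et al.* (1999) and is also the starting point of Szabo and Boucher's Lemmas 1.2 and 1.3. Our contribution is Eq. (3), which carries this comparison over to the observed weights for all candidates at once.

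The same formula explains the square root in the hypothesis: the bound says exactly that the numerator in Eq. (3) is positive on every edge of $T$. Suppose instead that $c>0$ and $\varepsilon_+\ge c\sqrt{p_i}$ for some $M_i$ that has a grandparent. The parent and the grandparent then share a non-positive numerator, and the grandparent has the larger denominator, so its weight is at least that of the parent. The bound therefore cannot be relaxed for this algorithm when a rarest alteration is not a child of the root.
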